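# The realized copula of volatility over long time spans

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference on the copula of two latent volatility processes needs a long time span $T$ and a short sampling interval $\Delta$. The existing functional central limit theorem requires at least $T\Delta^{1/2}\to0$. We construct a smoothed and extrapolated realized copula that has the same Gaussian limit over much longer spans $T=\Delta^{-\kappa}$. Let $s\ge1$ be the smoothness of the distribution function of volatility and $r<2$ the activity of price jumps. If volatility is $\beta$-Hölder in conditional mean square, which covers semimartingale and rough models, we allow $\kappa<\min\{\frac{4\beta}{2\beta+1}\frac{s}{s+1},\,2-r\}$. If it is driven by latent Markov factors with smooth but unknown dynamics, we allow $\kappa<\min\{s/2,\,2-r\}$. The term $2-r$ is absent for continuous prices, so that every polynomial span is feasible in the factor setting when the distribution is infinitely smooth. We prove that no estimator can improve either exponent.

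**JEL Classification**: C14; C32; C58.

**Keywords**: Copula; functional central limit theorem; high-frequency data; minimax lower bound; Richardson extrapolation; rough volatility.

## 1 Introduction

The risk of a portfolio depends on whether the volatilities of its components become large at the same time. The copula of the spot variances describes this dependence separately from the marginal laws. Because volatility is persistent, estimating the copula takes many years of data. Because volatility is latent, each observation must first be recovered from intraday returns. The recovery leaves a bias that does not shrink as the sample grows longer, while the standard error does.

Christensen, Liu, Liu, and Potiron (2026), henceforth CLLP, introduced the realized copula of volatility, building on the occupation times of Li, Todorov, and Tauchen (2013). Their main result, Theorem 2, is a functional central limit theorem (CLT) at rate $\sqrt T$. It requires the error of the spot variance estimator to be $o(T^{-1/2})$, which at best permits $T=\Delta^{-\kappa}$ with $\kappa<1/2$. Christensen, Thyrsgaard, and Veliyev (2019) treat a single asset with microstructure noise, allowing rough or discontinuous volatility, and they report the same exponent $1/2$ for noise-free data. The restriction is severe: the application in CLLP has $T=2{,}891$ days and $\Delta=1/390$, so $\kappa\approx1.34$. We are not aware of a result for the distribution function or the copula of volatility that goes beyond $\kappa=1/2$.

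We make three contributions. First, we prove the functional CLT under a mean-square continuity condition on volatility (Theorem 1). For semimartingale volatility the admissible exponent is $\min\{s/(s+1),2-r\}$, whatever the activity of the volatility jumps. The theorem also covers rough volatility, which CLLP leave open. Second, when volatility is driven by smooth Markov factors, we raise the exponent to $\min\{s/2,2-r\}$, and to $s/2$ for continuous prices (Theorem 2). The factors, their number, and their dynamics are unknown, and leverage and volatility jumps are allowed. Third, we show that both exponents are optimal over the respective classes (Theorem 3).

**Table 1.** Supremum of the admissible $\kappa$ in $T=\Delta^{-\kappa}$.

| Model | CLLP | Theorem 1 | Theorem 2 |
|---|---|---|---|
| Continuous prices, diffusive volatility | $1/2$ | $\frac{s}{s+1}$ | $s/2$ |
| $r=1$, volatility jumps of any activity | $1/4$ | $\frac{s}{s+1}$ | $\min\{s/2,1\}$ |
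| $r\le1$, rough volatility | not covered | $\frac{4\beta}{2\beta+1}\frac{s}{s+1}$ | not covered |

Several ingredients have precedents. For smooth functionals of volatility on a fixed interval, the bias was corrected analytically by Jacod and Rosenbaum (2013) and with a multiscale jackknife by Li, Liu, and Xiu (2019). For independent noisy measurements, Jochmans and Weidner (2024) and Okui and Yanagi (2020) remove the leading bias of the empirical distribution. Extrapolating a weak error expansion in the step size goes back to Talay and Tubaro (1990). Here the latent variable moves while it is measured, it is correlated with the measurement error, and the test function approaches an indicator. We therefore need an expansion of arbitrary order that is uniform in the window and the bandwidth. The sources of the lower bound arguments are given in Section 4.2.

Section 2 describes the model and Section 3 the estimator. Section 4 states the assumptions and results, and Section 5 concludes. All proofs are in the Appendix.

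## 2 The setting

Time is measured in days. On a filtered probability space, the log-prices $Z\in\{X,Y\}$ satisfy
$$Z_t=Z^c_t+J^Z_t,\qquad Z_t^c=Z_0+\int_0^tb^Z_u\,du+\int_0^t\sigma^Z_u\,dW^Z_u .$$
The drift $b^Z$ is progressively measurable, $\sigma^Z$ is adapted and càdlàg, and the Brownian motions may be correlated. The jumps are generated by a Poisson random measure with intensity $dt\,\lambda^Z(dz)$ and a predictable size function $\delta^Z(t,z)$. If the index $r$ in Assumption 1 is at most one, $J^Z$ is the sum of the jumps. Otherwise, jumps of size at most one are compensated.

Let $V_t=(V_t^X,V_t^Y)$ with $V^Z_t=(\sigma_t^Z)^2$. For $x=(x_1,x_2)\in[-\infty,\infty]^2$, with inequalities read by coordinate, put
$$H_T(x)=\frac1T\int_0^T1_{\{V_t\le x\}}\,dt,\qquad H(x)=\int_0^1\mathbb P(V_t\le x)\,dt .$$
If $V$ is stationary, $H$ is its marginal distribution function. The time average also accommodates an intraday pattern. The margins $F$ and $G$ of $H$ will be continuous, and the target is the copula $C$ with $H(x)=C(F(x_1),G(x_2))$.

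We write $\|\cdot\|$ for the supremum norm and $\|\cdot\|_p$ for the $L^p(\mathbb P)$ norm.

## 3 High-frequency estimation

Prices are observed at the multiples of $\Delta=1/n$ in $[0,T]$. We let $n\to\infty$ and $T\to\infty$, with $T$ bounded by an arbitrary fixed power of $n$.

Fix an integer $N\ge1$, let $k$ be a multiple of $N!$, and set $\ell=k\Delta$. For $1\le i,j\le N$ and a grid point $t$, we compute the truncated realized variance (Mancini, 2009) from $k/j$ returns with step $i\Delta$:
$$\hat V_t^{Z,ij}=\frac{j}{i\ell}\sum_{l=1}^{k/j}R_l^2\,1_{\{|R_l|\le\alpha\Delta^\varpi\}},\qquad R_l=Z_{t+li\Delta}-Z_{t+(l-1)i\Delta}.$$
Here $\alpha>0$ and $0<\varpi<1/2$. Let $\hat V^{ij}_t=(\hat V_t^{X,ij},\hat V_t^{Y,ij})$.

Take a $C^\infty$ kernel $\psi$ supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil-1$. With $\Psi(z)=\int_{-\infty}^z\psi$ and a bandwidth $h$, the smoothed indicator is
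$$f_x(v)=\Psi\Big(\frac{x_1-v_1}h\Big)\Psi\Big(\frac{x_2-v_2}h\Big).$$
The weights $w_i=(-1)^{i-1}\binom Ni$ satisfy
$$\sum_{i=1}^Nw_i=1,\qquad\sum_{i=1}^Nw_i\,i^m=0\quad(1\le m<N).\tag{3.1}$$
With $M=\lfloor T/\ell\rfloor-N$, our estimator of $H$ is
$$\tilde H(x)=\frac1{Mk}\sum_{l=0}^{Mk-1}\ \sum_{i,j=1}^Nw_iw_j\,f_x\big(\hat V^{ij}_{l\Delta}\big).\tag{3.2}$$
The sum over $j$ is aimed at the sampling noise of realized variance. The sum over $i$ is aimed at drift, leverage, and the movement of volatility within the window.

Let $\tilde F=\tilde H(\cdot,\infty)$ and $\tilde Q^X(u)=\inf\{x_1\in\mathbb R:\tilde F(x_1)\ge u\}$, and define $\tilde Q^Y$ likewise. The function $\tilde F$ need not be monotone. It is continuous, equals zero far to the left, and equals one far to the right, so $\tilde F(\tilde Q^X(u))=u$ on $[0,1]$. The copula estimator is
$$\tilde C(u_1,u_2)=\tilde H\big(\tilde Q^X(u_1),\tilde Q^Y(u_2)\big).$$
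The statistics $\hat H$ and $\hat C$ of CLLP correspond to $N=1$, adjacent windows, and the unsmoothed indicator.

## 4 Asymptotic theory

**Assumption 1.** For some $r\in[0,2)$, let $A^Z_t=\int(|\delta^Z(t,z)|\wedge1)^r\lambda^Z(dz)$, with $0^0=0$. For every $p\ge1$ and $Z\in\{X,Y\}$,
$$\sup_t\big(\|b_t^Z\|_p+\|\sigma_t^Z\|_p+\|A_t^Z\|_p\big)\le K_p .$$

This is a version of the jump and moment conditions of CLLP in which the jump bound holds uniformly in time rather than locally. We put $\rho_J=1-r/2$, and $\rho_J=\infty$ if prices are assumed continuous.

**Assumption 2.** For some $\beta\in(0,1/2]$ and all $p\ge1$, $t\ge0$, and $0\le u\le1$,
$$\big\|\mathbb E\big[|V_{t+u}-V_t|^2\wedge1\mid\mathcal F_t\big]\big\|_p\le K_pu^{2\beta}.$$

This holds with $\beta=1/2$ when each $\sigma^Z$ is an Itô semimartingale whose drift, diffusion coefficient, and truncated second jump moment have bounded moments. It also holds when each log-variance is a stationary Gaussian process with variogram $O(u^{2\beta})$.

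**Assumption 3.** The daily paths $(V_{m+t})_{0\le t<1}$, $m=0,1,\dots$, form a stationary sequence. Its strong mixing coefficient at lag $m$ is at most $Km^{-1-\tau}$ for some $\tau>0$.

This is implied by the corresponding condition of CLLP. No mixing is required of the drift, the leverage, or the price jumps.

**Assumption 4.** For some $s\ge1$, $H$ is $s$-Hölder on $\mathbb R$ in each variable, uniformly in the other. That is, its derivatives in that variable up to order $\lceil s\rceil-1$ are bounded by $K$, and the last one is Hölder of order $s+1-\lceil s\rceil$ with constant $K$.

CLLP assume that the random function $H_T$ is continuously differentiable, with derivatives bounded in expectation. That implies the case $s=1$. We need no smoothness of $H_T$.

**Assumption 5.** For $p=1,2$, the derivative $\partial_pC$ exists and is continuous on $\{u\in[0,1]^2:0<u_p<1\}$.

This is the condition of Segers (2012). We set $\partial_pC=0$ where $u_p\in\{0,1\}$.

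To describe the limit, let $U_t=(F(V^X_t),G(V^Y_t))$, extended to negative times by stationarity of the daily paths. Let $\mathbb B$ be the continuous centered Gaussian process on $[0,1]^2$ with
$$\operatorname{cov}(\mathbb B(u),\mathbb B(u'))=\sum_{m\in\mathbb Z}\operatorname{cov}\Big(\int_0^11_{\{U_t\le u\}}dt,\int_m^{m+1}1_{\{U_t\le u'\}}dt\Big),$$
and put
$$\mathcal G(x)=\mathbb B(F(x_1),G(x_2)),\qquad\mathcal C(u)=\mathbb B(u)-\partial_1C(u)\mathbb B(u_1,1)-\partial_2C(u)\mathbb B(1,u_2).$$
For stationary $V$ these are the limits in CLLP, with the covariance written symmetrically in the lag.

Given a target exponent $0<\rho<\rho_J$, we choose
$$k\asymp\Delta^{-2\beta/(2\beta+1)},\qquad h=\Delta^{\rho/s},\qquad\varpi>\tfrac12-\tfrac14(\rho_J-\rho).\tag{4.1}$$

**Theorem 1.** *Suppose Assumptions 1–4 and (4.1) hold, $N\ge1$, and*
$$0<\rho<\rho_1:=\min\Big\{\frac{2\beta}{2\beta+1}\cdot\frac s{s+1},\ \rho_J\Big\}.$$

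*(a) Uniformly over models that satisfy the assumptions with given constants,*
$$\|\tilde H-H\|+\|\tilde C-C\|=O_{\mathbb P}\big(\Delta^\rho+T^{-1/2}\log^2T\big).$$

*(b) For a fixed model, if $T\Delta^{2\rho}\to0$, then $\sqrt T\|\tilde H-H_T\|\to0$ in probability and $\sqrt T(\tilde H-H)\Rightarrow\mathcal G$. If Assumption 5 also holds, then*
$$\sqrt T(\tilde C-C)\Rightarrow\mathcal C .$$
*Weak convergence is with respect to the supremum norm.*

The gain comes from averaging. The first-order effect of the spot variance error is nearly a martingale difference, so only its square contributes to the bias. Extrapolation plays no role yet, and $N=1$ suffices. For $s=1$, smoothing is unnecessary too.

**Corollary 1.** *Suppose Assumptions 1–4 hold with $s=1$, and $0<\rho<\min\{\beta/(2\beta+1),\rho_J\}$. Take $k$ as in (4.1) and $\varpi$ close enough to $1/2$. Then Theorem 1(b) holds for the statistics $\hat H$ and $\hat C$ of CLLP.*

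For $\beta=1/2$, this already weakens their rate condition whenever $r>1/2$ or the activity index of volatility jumps exceeds one. (Their theorem is stated with $r=2$, but its rate condition can be met only for $r<2$, which is how we read it.) The corollary is a bivariate, noise-free counterpart of Theorem 3.5 in Christensen, Thyrsgaard, and Veliyev (2019). Passing the exponent $\kappa=1/2$ takes $s>1$.

### 4.1 Smooth factor models

Most volatility models in use are functions of a Markov state. This structure makes the higher-order bias removable, even when the state is unknown.

**Assumption 6.** There is an Itô semimartingale $\Xi$ with values in a closed convex set $\mathcal D\subseteq\mathbb R^d$ with nonempty interior. Its spot characteristics are functions of its current value, and $\mathcal L$ denotes its generator. There is also a continuous $\Lambda:\mathcal D\to[1,\infty)$ such that, with $|\phi|_{m,p}=\max_{|\mu|\le m}\sup_{\mathcal D}|\partial^\mu\phi|/\Lambda^p$:

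1. For every $p$, $\sup_t\|\sup_{u\le1}\Lambda(\Xi_{t+u})\|_p\le K_p$.
2. The drift $b$ of $(X^c,Y^c)$, its spot covariance matrix $\Sigma$, and its spot covariation $\gamma$ with $\Xi$ are $C^\infty$ functions of $\Xi_t$. For each $m$, their norms $|\cdot|_{m,p}$ are finite for some $p$.
3. For all $m,p$ there are $K,p'$ such that $|\mathcal L\phi|_{m,p'}\le K|\phi|_{m+2,p}$ for all smooth $\phi$.

Examples include multifactor log-normal Ornstein–Uhlenbeck models with leverage, and stationary affine jump-diffusions with moments of all orders. No ellipticity is needed, and time can be one of the factors. Price jumps remain subject only to Assumption 1. By Dynkin's formula, Assumption 6 implies Assumption 2 with $\beta=1/2$.

**Theorem 2.** *Suppose Assumptions 1, 3, 4, and 6 hold, and use (4.1) with $\beta=1/2$. If*
$$0<\rho<\rho_2:=\min\{s/4,\ \rho_J\}\qquad\text{and}\qquad N>\frac{2\rho s}{s-4\rho},$$
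*then conclusions (a) and (b) of Theorem 1 hold.*

Suppose, for example, that prices are continuous and the log-variances form a nondegenerate stationary Gaussian Ornstein–Uhlenbeck process, with constant drifts and correlations. Then $s$ is arbitrary. For every $\kappa<\infty$, an estimator of the form (3.2) satisfies the functional CLT with $T=\Delta^{-\kappa}$, and its asymptotic variance is the same as if volatility were observed.

### 4.2 Optimality of the span conditions

**Theorem 3.** *Fix $s$, $\beta$, and either $r$ or continuity of prices. Let $\nu\in\{1,2\}$, $\rho>\rho_\nu$, and $\kappa>0$. There are two sequences of models $\mathbb P_{0,n}$ and $\mathbb P_{1,n}$, with copulas $C_{0,n}$ and $C_{1,n}$, such that:*

1. *both satisfy Assumptions 1–5, and Assumption 6 if $\nu=2$, with constants free of $n$;*
2. *$\|C_{1,n}-C_{0,n}\|\ge\Delta^\rho$ for large $n$;*
3. *the total variation distance between the laws of the prices sampled on $[0,\Delta^{-\kappa}]$ tends to zero.*

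*Consequently, every estimator $\check C$ based on these prices satisfies*
$$\liminf_{n\to\infty}\ \max_{i=0,1}\ \mathbb P_{i,n}\big(\|\check C-C_{i,n}\|\ge\Delta^\rho/2\big)\ge1/2 .$$

Thus, for $T=\Delta^{-\kappa}$, the functional CLT is attainable when $\kappa<2\rho_\nu$. When $\kappa>2\rho_\nu$, no estimator is even $\sqrt T$-consistent in the uniform sense of Theorem 1(a).

Each term in the exponents has its own construction. The term $1-r/2$ comes from small jumps that imitate a Brownian component, an idea of Jacod and Reiss (2014). The term $s/4$ comes from an oscillating perturbation, as in deconvolution (Fan, 1991), which we embed in a stationary volatility process. The remaining term comes from a martingale that has random volatility but is exactly Brownian on the sampling grid. Brigo and Mercurio (2000) obtain grid-indistinguishable models by changing the drift. Assumption 1 limits that option, so we use leverage instead, through a martingale embedding related to that of Eldan (2016).

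The first two constructions have strictly stationary semimartingale volatility. The third has a daily period, and we do not claim uniform bounds on its semimartingale characteristics. If the class in Theorem 1 is narrowed to strictly stationary semimartingales with such bounds, our results place the optimal exponent between $\rho_1$ and $\rho_2$. These coincide when $s=1$ or $\rho_1=\rho_J$.

## 5 Conclusion

The precision of spot variance estimation does not determine how long a sample can be used to estimate the copula of volatility. The limit is set by the smoothness of the volatility distribution, the regularity of its dynamics, and the activity of price jumps. We have identified the exponent in two classes of models and attained it with one family of estimators.

We have not treated the boundary $\kappa=2\rho_\nu$, microstructure noise, or a data-driven choice of the tuning parameters. The results are asymptotic. Since the weights grow with $N$, the best order in finite samples remains to be studied numerically.

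## A Appendix

Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. The constant $K$ may change from line to line, and $n$ is taken large.

For $\epsilon$ deterministic and bounded above and below by powers of $\Delta$, we write $\xi\prec\epsilon$ or $\xi=O_\prec(\epsilon)$ if
$$\|\xi\|_p\le K_{p,\iota}\Delta^{-\iota}\epsilon\quad\text{for all }p\ge1,\ \iota>0,$$
uniformly in time, in $x$, and over models with given constants. This is a moment version of the stochastic domination notation of random matrix theory. The relation is preserved by products, averages, conditional expectations, and maxima of polynomially many terms. It implies that $\{|\xi|>\Delta^{-\iota}\epsilon\}$ is *negligible*, meaning that its probability is $O(\Delta^q)$ for every $q$. Splitting on such an event gives the rule
$$0\le\xi\prec\Delta^{-K},\quad\mathbb E_t\xi\prec\epsilon,\quad\xi'\prec\epsilon'\quad\Longrightarrow\quad\mathbb E_t[\xi|\xi'|]\prec\epsilon\epsilon'.\tag{A.1}$$

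Put $a=k^{-1/2}$, so that $\ell^\beta\asymp a$ and $\sqrt\Delta\le Ka^2$. Put $\eta=\Delta^{4\varpi-2+\rho_J}$, or $\eta=\Delta^{\rho+1}$ for continuous prices. Under the conditions of either Theorem 1 or Theorem 2, there is $c\in(0,1/4)$ with
$$a/h=O(\Delta^c),\qquad\eta=O(\Delta^{\rho+c}),\qquad\Delta^\rho\le h.\tag{A.2}$$
In addition, $a^2/h=O(\Delta^{\rho+c})$ in Theorem 1, and $(a/h)^{2N}=O(\Delta^{\rho+c})$ in Theorem 2.

### A.1 The latent empirical process

Let $\mathbb B_T(u)=\sqrt T\big(T^{-1}\int_0^T1_{\{U_t\le u\}}dt-C(u)\big)$. Since $F$ and $G$ are continuous, almost surely $\sqrt T(H_T-H)(x)=\mathbb B_T(F(x_1),G(x_2))$ for all $x$. Let $\operatorname{osc}_\delta$ denote the modulus of continuity in the $\ell^1$ distance.

We use two published results.

- A bounded stationary sequence with summable strong mixing coefficients satisfies the CLT, with its long-run variance (Ibragimov and Linnik, 1971, Theorem 18.5.4).
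- If a stationary sequence in $[0,1]^2$ has uniform margins and strong mixing coefficients $O(m^{-1-\tau})$, its empirical process $\mathbb D_T$ satisfies $\lim_{\delta\to0}\limsup_T\mathbb P(\operatorname{osc}_\delta\mathbb D_T>\epsilon)=0$ for every $\epsilon>0$ (Rio, 2000, Chapter 7; see Bücher, 2015, equation (2.1)).

**Lemma 1.** *Under Assumptions 3 and 4, $\mathbb E\|\mathbb B_T\|\le K\log^2T$ and $\mathbb B_T\Rightarrow\mathbb B$.*

*Proof.* We may take $T$ to be an integer. The bound follows Rio's random sign argument. Regard $\mathbb B_T$ as a signed measure. For any finite partition $\{S\}$ and signs $e_S$, the mixing covariance inequality gives $\mathbb E(\sum e_S\mathbb B_T(S))^2\le K$. Averaging over the signs yields $\sum_S\mathbb E\,\mathbb B_T(S)^2\le K$.

Let $L=\lceil\log_2T\rceil$. A rectangle $(0,u_1]\times(0,u_2]$ with $u\in2^{-L}\mathbb Z^2$ is a disjoint union of at most one cell from each of the $(L+1)^2$ dyadic product partitions. Monotonicity and the Lipschitz property of $C$ extend the resulting bound to all $u$, at a cost of $2\sqrt T2^{-L}$.

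Finite-dimensional convergence follows from the first cited result. For tightness, let $\theta_m$ be independent uniform variables on $[0,1)$, independent of $V$. The second result applies to the empirical process $\mathbb D_T$ of $(U_{m+\theta_m})$. Given $V$, the increment $\mathbb D_T(u)-\mathbb D_T(u')$ has mean $\mathbb B_T(u)-\mathbb B_T(u')$ and variance at most $|u-u'|_1+4T^{-1/2}\|\mathbb B_T\|$. For $\delta<\epsilon^2/2$, the conditional Chebyshev inequality therefore gives
$$\mathbb P(\operatorname{osc}_\delta\mathbb B_T>2\epsilon)\le2\,\mathbb P(\operatorname{osc}_\delta\mathbb D_T>\epsilon)+o(1).\qquad\square$$

### A.2 Local estimates

Write $f=f_x$ and $g(v)=g_x(v)=\sum_{p=1}^2(h+|v_p-x_p|)^{-1}$.

**Lemma 2.** *For all $v,e\in\mathbb R^2$ and integers $m\ge2$,*
$$g(v+e)\le g(v)(1+|e|/h),\tag{A.3}$$
$$|f(v+e)-f(v)|+h|\nabla f(v+e)-\nabla f(v)|\le Kg(v)|e|,\tag{A.4}$$
$$\frac1m\sum_{l=0}^{m-1}g(v+le/m)\le K\Big(g(v)\log m+\frac1{mh}\Big).\tag{A.5}$$

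*Proof.* The triangle inequality gives (A.3). For (A.4), let $d=\min_p|v_p-x_p|$. The functions $f$ and $h\nabla f$ are bounded and $K/h$-Lipschitz. If $d\ge2h$, they are also constant on the ball of radius $d/2$ about $v$. These facts imply (A.4).

For (A.5), fix a coordinate and let $d=|v_p-x_p|$. If $d\le h$ or $|e_p|\le d/2$, every term is at most $2/(h+d)$. Otherwise $|e_p|\ge(h+d)/4$, and the points are spaced $|e_p|/m$ apart. The nearest point on each side of $x_p$ contributes at most $1/(mh)$ to the average. The others contribute at most $2(1+\log m)/|e_p|$ in total. $\square$

Fix $(i,j)$ and write $\Delta'=i\Delta$, $k'=k/j$, and $\ell'=k'\Delta'$. For one asset, let $R$ and $I$ be the increments of $Z^c$ and $J^Z$ over $[t,t+\Delta']$. With $\vartheta=\alpha\Delta^\varpi$, define
$$\zeta_t=\big[(R+I)^21_{\{|R+I|\le\vartheta\}}-R^2\big]/\Delta' .$$

**Lemma 3.** *We have $\zeta_t\prec\Delta^{2\varpi-1}$. If $r\le1$ or prices are continuous, then $\mathbb E_t|\zeta_t|\prec\eta$. If $r>1$, then $|\mathbb E_t\zeta_t|+\mathbb E_t\zeta_t^2\prec\eta$.*

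*Proof.* Since $R\prec\sqrt\Delta$, the first claim holds and $\{|R|>\vartheta/2\}$ is negligible. Off this event, $|\zeta_t|\le K\vartheta(|I|\wedge\vartheta)/\Delta$. This settles the continuous case. For $r\le1$, subadditivity gives
$$\mathbb E_t(|I|\wedge\vartheta)\le\vartheta^{1-r}\mathbb E_t\int_t^{t+\Delta'}A^Z_u\,du,$$
so $\mathbb E_t|\zeta_t|\prec\vartheta^{2-r}\le K\eta$.

For $r>1$, put $\eta_0=\Delta^{1-r/2}\ge\sqrt\Delta$ and write $I=I_1+I_2+I_3$. Here $I_1$ is the compensated sum of jumps of size at most $\sqrt\Delta$, $I_2$ is minus the compensator of the jumps with size in $(\sqrt\Delta,1]$, and $I_3$ is the sum of the jumps larger than $\sqrt\Delta$. Assumption 1 and the Burkholder–Rosenthal inequality give
$$I_1\prec\sqrt\Delta,\quad\mathbb E_tI_1^2\prec\Delta\eta_0,\quad I_2\prec\sqrt\Delta\,\eta_0,\quad\mathbb P(I_3\ne0\mid\mathcal F_t)\prec\eta_0 .$$
The Brownian part of $R$ is orthogonal to $I_1$, so $\mathbb E_t[RI_1]\prec\Delta^{3/2}\le\Delta\eta_0$.

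Let $\zeta'=(I_1+I_2)(2R+I_1+I_2)/\Delta'$. The above bounds and (A.1) yield $\zeta'\prec1$ and $|\mathbb E_t\zeta'|+\mathbb E_t\zeta'^2\prec\eta_0$. Outside $\{I_3\ne0\}$ and a negligible event, $\zeta_t=\zeta'$. Hence, by (A.1), $\mathbb E_t|\zeta_t-\zeta'|^q\prec\Delta^{q(2\varpi-1)}\eta_0\le\eta$ for $q=1,2$. $\square$

From now on, $\zeta_t$ is the vector of these variables for the two assets. For the window $[t,t+\ell']$, write $\hat V_t=\hat V^{ij}_t$. Let $\check V_t$ be the corresponding untruncated realized variance of $(X^c,Y^c)$. Let $\bar V_t$ and $\bar f_t$ be the averages of $V_u$ and $f(V_u)$ over the window.

By Itô's formula, each coordinate of $\check V_t-\bar V_t$ equals $(2/\ell')\int(Z^c_u-Z^c_{[u]})\,dZ^c_u$, where $[u]$ is the start of the current return. Its martingale part is $O_\prec(a)$ and its drift part is $O_\prec(\sqrt\Delta)$. Also, $|e|^2\le(|e|^2\wedge1)(1+|e|^2)$, so (A.1) removes the truncation in Assumption 2. We obtain
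$$\check V_t-\bar V_t\prec a,\qquad\mathbb E_t[\check V_t-\bar V_t]\prec a^2,\qquad\mathbb E_t|V_{t+u}-V_t|^2\prec a^2\quad(u\le K\ell).\tag{A.6}$$

The next lemma is the expansion behind Theorem 2. A Taylor expansion in $\check V_t-V_t$ would fail, because volatility jumps keep its high moments from being small. We expand in the generator instead.

**Lemma 4.** *Under the conditions of Theorem 2,*
$$\mathbb E_t[f(\check V_t)-\bar f_t]=\sum_{m=1}^{N-1}\big(\Delta'^{\,m}E_m(k')+k'^{-m}E'_m\big)+O_\prec\big((a/h)^{2N}\big),$$
*where the random coefficient $E_m(k')$ does not depend on $\Delta'$, and $E'_m$ depends on neither $\Delta'$ nor $k'$.*

*Proof.* (1) *Function classes.* Call a family of smooth functions $\phi(y,z,\xi)$ on $\mathbb R^2\times\mathbb R^2\times\mathcal D$ *tame* if
$$|\partial_y^\mu\partial_\xi^{\mu'}\partial_z^{\mu''}\phi|\le Kh^{-|\mu|-|\mu'|}(\Lambda(\xi)+|z|)^K$$
for all multi-indices, where $K$ may depend on the multi-indices but not on the member of the family. The family $f_x(y)$ is tame. Define
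$$\mathcal A_0=\tfrac12\sum_{p,q}\Sigma^{pq}\partial_{z_p}\partial_{z_q},\qquad\mathcal A_1=\sum_p(b^p+\gamma^p\cdot\nabla_\xi)\partial_{z_p},\qquad\mathcal A_2=\mathcal L .$$
By Assumption 6, $h\mathcal A_1$ and $h^2\mathcal A_2$ preserve tameness. Here the bound on $\mathcal L$, applied to difference quotients, shows that it commutes with $\partial_y$ and $\partial_z$.

For $\mathcal N\sim N(0,\Sigma(\xi))$, possibly singular, Gaussian interpolation gives
$$\partial_\xi\,\mathbb E\varphi(\mathcal N)=\tfrac12\sum_{p,q}\partial_\xi\Sigma^{pq}\,\mathbb E\,\partial_p\partial_q\varphi(\mathcal N).\tag{A.7}$$
Hence the semigroup $P_u\phi=\mathbb E\phi(y,z+\sqrt u\mathcal N,\xi)$ of $\mathcal A_0$ preserves tameness, uniformly in $u\le1$.

(2) *One return.* Let $\phi(y,\xi)$ be tame. Since $k'h\ge1$, the function $\phi^\sharp=\phi(y+(z_1^2,z_2^2)/k',\xi)$ is tame. Set $\phi_{-1}=0$, $\phi_0(u)=P_{1-u}\phi^\sharp$, and for $m\ge1$,
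$$\phi_m(u)=\int_u^1P_{u'-u}\big(\mathcal A_1\phi_{m-1}(u')+\mathcal A_2\phi_{m-2}(u')\big)\,du' .$$
By induction, $h^m\phi_m$ is tame and $\phi_m$ has parity $(-1)^m$ under $z\mapsto-z$. In particular, the odd terms vanish at $z=0$. Define the linear operators $\mathcal T_m\phi=\phi_{2m}(0)|_{z=0}$. They do not depend on $\Delta'$, and $h^{2m}\mathcal T_m$ preserves tameness.

Let $\epsilon=\sqrt{\Delta'}$, and let $z_u$ be the increment of $(X^c,Y^c)$ over $[t,t+u\Delta']$ divided by $\epsilon$. The process $(z_u,\Xi_{t+u\Delta'})$ has generator $\mathcal A_0+\epsilon\mathcal A_1+\epsilon^2\mathcal A_2$. By construction, for $L\ge1$,
$$(\partial_u+\mathcal A_0+\epsilon\mathcal A_1+\epsilon^2\mathcal A_2)\sum_{m<2L}\epsilon^m\phi_m=\epsilon^{2L}(\mathcal A_1\phi_{2L-1}+\mathcal A_2\phi_{2L-2})+\epsilon^{2L+1}\mathcal A_2\phi_{2L-1}.$$
Apply Itô's formula on $0\le u\le1$. The local martingale is a martingale by tameness and the moment bound on $\Lambda$. For any $\mathcal F_t$-measurable $y$, we get
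$$\mathbb E_t\,\phi^\sharp(y,z_{u=1},\Xi_{t+\Delta'})=\sum_{m<L}\Delta'^{\,m}\mathcal T_m\phi(y,\Xi_t)+O_\prec\big((\Delta'/h^2)^L\big).\tag{A.8}$$

(3) *Powers of $\mathcal T_0$.* We claim that $\mathcal T_0^l$ preserves tameness uniformly in $l\le k'$. With independent copies $\mathcal N_m$ of $\mathcal N$,
$$\mathcal T_0^l\phi=\mathbb E\,\phi(y+\operatorname{diag}\mathsf W,\xi),\qquad\mathsf W=\frac1{k'}\sum_{m\le l}\mathcal N_m\mathcal N_m^\top .$$
By (A.7), differentiating the law of $\mathsf W$ in $\xi$ produces the operators $\sum_{m\le l}\partial_{\mathcal N_m^p}\partial_{\mathcal N_m^q}$. On a function of $\mathsf W$, such an operator is a combination of first derivatives with constant coefficients $O(l/k')$ and second derivatives with coefficients linear in $\mathsf W/k'$. Since $1/(k'h^2)\le1/h$, each derivative in $\xi$ costs at most $1/h$ times a polynomial in $\Lambda$ and $\mathsf W$. The moments of $\mathsf W$ are bounded by powers of $\Lambda$, uniformly in $l\le k'$. This proves the claim.

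(4) *The whole window.* Set $\Phi_{k',0}=f$ and $\Phi_{k',m}=0$ for $m\ge1$. For $l<k'$, put $\Phi_{l,m}=\sum_{q=0}^m\mathcal T_q\Phi_{l+1,m-q}$. Then $\Phi_{l,0}=\mathcal T_0^{k'-l}f$, and for $m\ge1$,
$$\Phi_{l,m}=\sum_{l'=l}^{k'-1}\mathcal T_0^{l'-l}\sum_{q=1}^m\mathcal T_q\Phi_{l'+1,m-q}.$$
By step (3) and induction on $m$, the family $(h^2/k')^m\Phi_{l,m}$ is tame.

Let $y_l$ be the contribution of the first $l$ returns to $\check V_t$, and put $S_l=\sum_{m<N}\Delta'^{\,m}\Phi_{l,m}(y_l,\Xi_{t+l\Delta'})$. Applying (A.8) to $\Phi_{l+1,m}$ with $L=N-m$ gives
$$\mathbb E_{t+l\Delta'}S_{l+1}-S_l\prec k'^{N-1}(\Delta'/h^2)^N .$$
We have $S_{k'}=f(\check V_t)$ and $k'\Delta'\asymp a^2$. Summing over $l$ therefore yields
$$\mathbb E_tf(\check V_t)=\sum_{m<N}\Delta'^{\,m}\Phi_{0,m}(0,\Xi_t)+O_\prec\big((a/h)^{2N}\big).$$

(5) *The leading term.* The quantity $\Phi_{0,0}(0,\Xi_t)$ is the expectation of $f$ at the mean of $k'$ i.i.d. vectors of squared Gaussians with expectation $V_t$. Expand $f$ about $V_t$ to degree $2N-1$. The central moments of such a mean are polynomials in $1/k'$ without constant term, and the absolute moment of order $2N$ is $O_\prec(k'^{-N})$. Hence
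$$\Phi_{0,0}(0,\Xi_t)=f(V_t)+\sum_{m=1}^{N-1}k'^{-m}E'_m+O_\prec\big((a/h)^{2N}\big).$$
Finally, $f\circ\operatorname{diag}\Sigma$ is tame, so the iterated Dynkin formula gives
$$\mathbb E_t\bar f_t=\sum_{m<N}\frac{(k'\Delta')^m}{(m+1)!}\,\mathcal L^m(f\circ\operatorname{diag}\Sigma)(\Xi_t)+O_\prec\big((a/h)^{2N}\big).$$
Subtracting completes the proof. $\square$

We now group the starting points into blocks. Restoring the indices $(i,j)$, define
$$B_m(x)=\frac1k\sum_{t\in\Delta\mathbb Z\cap[m\ell,(m+1)\ell)}\ \sum_{i,j}w_iw_j\big(f_x(\hat V_t^{ij})-\bar f^{\,ij}_t\big).$$

**Lemma 5.** *Under the conditions of Theorem 1 or Theorem 2,*
$$\frac{\mathbb E_{m\ell}B_m(x)}{1+g_x(V_{m\ell})}\prec\Delta^{\rho+c}.$$

*Proof.* Put $t_0=m\ell$ and $v=V_{t_0}$. We split $f(\hat V_t)-\bar f_t$ at $f(\check V_t)$.

(1) *The continuous part.* By (A.4), $|\nabla f(v)|\le Kg(v)$ and
$$\big|f(\check V_t)-\bar f_t-\nabla f(v)\cdot(\check V_t-\bar V_t)\big|\le\frac{Kg(v)}h\Big(|\check V_t-v|^2+\frac1{\ell'}\int_t^{t+\ell'}|V_u-v|^2du\Big).$$
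With (A.6), this gives $\mathbb E_{t_0}[f(\check V_t)-\bar f_t]=g(v)\,O_\prec(a^2/h)$, which suffices for Theorem 1.

For Theorem 2, use Lemma 4. By (3.1), the sum over $i$ cancels the terms in $\Delta'^{\,m}=(i\Delta)^m$, and the sum over $j$ cancels those in $k'^{-m}=(j/k)^m$. What remains is $O_\prec((a/h)^{2N})$.

(2) *Jumps with $r>1$.* Let $S=\hat V_t-\check V_t=k'^{-1}\sum_{l<k'}\zeta_{t+l\Delta'}$. Lemma 3 and orthogonality of martingale differences give $\mathbb E_{t_0}S\prec\eta$ and $\mathbb E_{t_0}|S|^2\prec\eta^2+\eta a^2$. By (A.4),
$$|f(\hat V_t)-f(\check V_t)-\nabla f(v)\cdot S|\le Kg(v)|S|\big(|\check V_t-v|+|S|\big)/h .$$
The Cauchy–Schwarz inequality, (A.2), and (A.6) yield
$$\mathbb E_{t_0}[f(\hat V_t)-f(\check V_t)]=g(v)\,O_\prec\big(\eta+\sqrt\eta\,a^2/h\big).$$
In Theorem 1, the last term is at most $a^2/h$. In Theorem 2 it is $O(\eta)$, because $a^2/h\le a\le K\Delta^{1/4}\le K\sqrt\eta$.

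(3) *Jumps with $r\le1$, and continuous prices.* Here we use the overlap of the windows to control simultaneous jumps of price and volatility. By (A.3) and (A.4),
$$|f(\hat V_t)-f(\check V_t)|\le Kg(\bar V_t)\big(1+|\check V_t-\bar V_t|/h\big)|S| .$$
The maximum of the middle factor over $t$ is $O_\prec(1)$, so (A.1) lets us drop it. Interchange the sums over windows and returns. There are $O(k)$ possible starting points $t'$ of a return, so it is enough to show, for each of them, that
$$\mathbb E_{t_0}\Big[|\zeta_{t'}|\,\frac1{k'}\sum_lg(\bar V_{t'-l\Delta'})\Big]=(1+g(v))\,O_\prec(\eta).\tag{A.9}$$
The sum runs over $0\le l<k'$ with $t'-l\Delta'\ge t_0$.

Let $t''=t'+\Delta'$. Splitting the window at $t'$ and $t''$ gives
$$\Big|\bar V_{t'-l\Delta'}-v-\frac{k'-1-l}{k'}(V_{t''}-V_{t'})\Big|\le e_1+e_2,$$
where
$$e_1=|V_{t'}-v|+\frac1{\ell'}\int_{t_0}^{t'}|V_u-v|\,du,\qquad e_2=\frac1{\ell'}\int_{t'}^{t''}|V_u-v|\,du+\frac1{\ell'}\int_{t''}^{t''+\ell'}|V_u-V_{t''}|\,du .$$
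By (A.3) and (A.5), the average in (A.9) is at most $K(\log k)(1+g(v))(1+(e_1+e_2)/h)$.

The variable $e_1$ is $\mathcal F_{t'}$-measurable. By (A.6), $\mathbb E_{t_0}e_1\prec a$ and $\mathbb E_{t''}e_2\prec a$. Lemma 3 and (A.1) then give
$$\mathbb E_{t_0}\big[|\zeta_{t'}|(e_1+e_2)\big]=\mathbb E_{t_0}\big[e_1\mathbb E_{t'}|\zeta_{t'}|\big]+\mathbb E_{t_0}\big[|\zeta_{t'}|\,\mathbb E_{t''}e_2\big]\prec a\eta .$$
Since $a\le h$, (A.9) follows. $\square$

### A.3 The limit theorems

*Proof of Theorems 1 and 2.* Let a superscript $h$ denote convolution with the product kernel of bandwidth $h$, so that $H_T^h(x)=T^{-1}\int_0^Tf_x(V_t)\,dt$. We first show that, uniformly over models,
$$\|\tilde H-H^h_T\|=O_{\mathbb P}\big(\Delta^{c/2}(\Delta^\rho+T^{-1/2})\big).\tag{A.10}$$

(1) *Reduction to a grid.* The function $\tilde H-H_T^h$ is $K/h$-Lipschitz and vanishes if a coordinate of $x$ is below $-1$. Fix $q=2\rho+2$. By truncation, every realized variance is below $\Delta^{-q}-1$. Lowering a coordinate of $x$ from above $\Delta^{-q}$ to $\Delta^{-q}$ therefore changes the function by at most
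$$\frac KT\int_0^T1_{\{|V_t|>\Delta^{-q}-1\}}\,dt=O_{\mathbb P}(\Delta^q).$$
So it suffices to prove (A.10) on a grid $\mathcal X\subset[-1,\Delta^{-q}]^2$ of mesh $\Delta^q$, which has polynomially many points.

(2) *The martingale part.* For each $(i,j)$, all times in $[N\ell,M\ell)$ are covered by the same number of windows. Hence
$$\tilde H-H_T^h=\frac1M\sum_{m<M}B_m+O(\ell/T).$$
The variable $B_m(x)$ is bounded and $\mathcal F_{(m+N+1)\ell}$-measurable. Apply Azuma's inequality along each residue class modulo $N+1$, and take a union bound over $\mathcal X$:
$$\max_{x\in\mathcal X}\Big|\frac1M\sum_m\big(B_m(x)-\mathbb E_{m\ell}B_m(x)\big)\Big|=O_{\mathbb P}\Big(\sqrt{\ell\log(1/\Delta)/T}\Big).$$
This is within the bound (A.10), since $\ell\le K\sqrt\Delta$.

(3) *The conditional means.* By (A.2) and (A.6), off a negligible event we have $\mathbb E_{m\ell}\,\ell^{-1}\int_{m\ell}^{(m+1)\ell}|V_t-V_{m\ell}|\,dt\le h$ for all $m<M$. Then (A.3) and Jensen's inequality give
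$$g_x(V_{m\ell})\le2\,\mathbb E_{m\ell}\,\frac1\ell\int_{m\ell}^{(m+1)\ell}g_x(V_t)\,dt .$$
Since $hg_x\le2$, Azuma's inequality applies again, and
$$\max_{x\in\mathcal X}\frac hM\sum_mg_x(V_{m\ell})\le K\sup_x\int hg_x\,dH_T+O_{\mathbb P}(T^{-1/2}).$$
Each of the two summands of $hg_x$ is a function of one variable with total variation two, and $F$ and $G$ are Lipschitz. The last integral is therefore at most $K(h\log(1/h)+\|H_T-H\|)$. By Lemmas 1 and 5,
$$\max_{x\in\mathcal X}\frac1M\sum_m|\mathbb E_{m\ell}B_m(x)|=O_{\mathbb P}\big(\Delta^{\rho+c/2}(1+T^{-1/2}/h)\big).$$
Because $\Delta^\rho\le h$, this proves (A.10).

(4) *Removing the smoothing.* Assumption 4, applied one coordinate at a time, gives $\|H^h-H\|\le Kh^s=K\Delta^\rho$. Thus
$$\|H_T^h-H_T\|\le K\Delta^\rho+KT^{-1/2}\operatorname{osc}_{Kh}\mathbb B_T .$$
Together with (A.10) and Lemma 1, this proves all claims about $\tilde H$.

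(5) *The copula.* We follow the argument of Segers (2012). Put $u'=(F(\tilde Q^X(u_1)),G(\tilde Q^Y(u_2)))$. Then $|u'_p-u_p|\le\|\tilde H-H\|$ and
$$\tilde C(u)-C(u)=(\tilde H-H)\big(\tilde Q^X(u_1),\tilde Q^Y(u_2)\big)+C(u')-C(u).\tag{A.11}$$
Hence $\|\tilde C-C\|\le3\|\tilde H-H\|$, which completes (a).

In case (b), asymptotic equicontinuity shows that $\sqrt T$ times the first term in (A.11) equals $\mathbb B_T(u)+o_{\mathbb P}(1)$, uniformly in $u$. It also gives $\sqrt T(u_1'-u_1)=-\mathbb B_T(u_1,1)+o_{\mathbb P}(1)$. For $u_1\in[\epsilon,1-\epsilon]$, the mean value theorem and Assumption 5 yield, uniformly,
$$\sqrt T\big(C(u'_1,u'_2)-C(u_1,u'_2)\big)=-\partial_1C(u)\mathbb B_T(u_1,1)+o_{\mathbb P}(1).$$
For other $u_1$, both sides are bounded by $\operatorname{osc}_\epsilon\mathbb B_T+o_{\mathbb P}(1)$, since $\mathbb B_T(0,1)=\mathbb B_T(1,1)=0$. Let $\epsilon\to0$, and treat the second coordinate in the same way. Lemma 1 and the continuous mapping theorem finish the proof. $\square$

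*Proof of Corollary 1.* Since $\rho<1/4$, we may replace $r$ by $\max\{r,3/2\}$. Assumption 1 is preserved, with any compensator moved into the drift. Take $N=1$ and $\psi\ge0$. Steps (1) and (2) of Lemma 5 treat each window separately, so the preceding proof also applies when $\tilde H$ is built from adjacent windows. Up to $O(\ell/T)$,
$$\tilde H(x_1-h,x_2-h)\le\hat H(x)\le\tilde H(x_1+h,x_2+h).$$
Here $h=\Delta^\rho=o(T^{-1/2})$. The Lipschitz property of $H$ and Lemma 1 give $\|\hat H-H_T\|=o_{\mathbb P}(T^{-1/2})$. By equicontinuity, the jumps of the margins of $\hat H$ are then uniformly $o_{\mathbb P}(T^{-1/2})$. Step (5) applies with this additional error. $\square$

### A.4 The lower bounds

We first construct a martingale whose random volatility cannot be seen on the sampling grid.

**Lemma 6.** *Let $k$ be a large integer and $a=k^{-1/2}$. There is a continuous martingale on $[0,k]$ whose increments between consecutive integers are i.i.d. $N(0,1)$ and whose spot variance $1+\varepsilon_t$ is continuous, with $\varepsilon_0=\varepsilon_k=0$. With constants free of $k$,*
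$$\|\varepsilon_t-\varepsilon_{t'}\|_p\le K_pa^2|t-t'|^{1/2},\qquad|\mathbb E\varepsilon_t|\le Ka^2,\qquad\frac1k\int_0^k\mathbb E\varepsilon_t^2\,dt\ge a^2/K .$$

*Proof.* (1) *A signal about the future.* Let $B$ be a Brownian motion and $\chi$ an independent fair sign. Put $d_l=\min(l,k-1-l)/k$ and
$$S=a\sum_{l=0}^{k-1}d_l\big((B_{l+1}-B_l)^2-1\big).$$
Change the measure by the density $1+\frac12\chi\sin S$. Averaging over $\chi$ shows that $B$ keeps its law. We work under the new measure, in the filtration generated by $\chi$ and $B$.

The density process is $D_t=1+\frac12\chi\operatorname{Im}\mathcal E_t\in[\frac12,\frac32]$, where $\mathcal E_t=\mathbb E[e^{\mathrm iS}\mid B_{t'},\,t'\le t]$. For $t=l+u$ with $0\le u<1$, regard $\mathcal E_t$ as a function of $u$ and $z=B_t-B_l$. A Gaussian integral gives
$$\partial_z\mathcal E=\omega z\mathcal E,\qquad\partial_u\mathcal E=-\tfrac12\partial_z^2\mathcal E,\qquad\omega=\frac{2\mathrm iad_l}{1-2\mathrm iad_l(1-u)}.$$
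Let $\theta=\partial_z\log D$ and $\varkappa=\partial_z\theta$. Explicitly,
$$\theta=\frac{\chi z\operatorname{Im}(\omega\mathcal E)}{2D},\qquad\varkappa=\frac{\chi\operatorname{Im}((\omega+\omega^2z^2)\mathcal E)}{2D}-\theta^2 .$$
By Girsanov's theorem, $W=B-\int\theta\,dt$ is a Brownian motion. Since $D$ solves the backward heat equation, Itô's formula gives $d\theta=\varkappa\,dW$ inside each unit interval.

Put $L_t=B_t+(1-u)\theta_t$. This process agrees with $B$ at both ends of each unit interval, because $\theta=0$ at $z=0$. It is therefore a continuous martingale, with $dL=(1+(1-u)\varkappa)\,dW$.

(2) *Estimates.* We have $|\mathcal E|\le1$, $|\omega|\le a$, and $|\partial_u\omega|\le a^2$. Hence
$$|\partial_u\varkappa|+|\partial_z\varkappa|\le Ka^2(1+|z|)^K.\tag{A.12}$$
At integer times,
$$|\varkappa_l|\le a,\qquad\varkappa_0=\varkappa_{k-1}=0,\qquad\varkappa_l=ad_l\chi\operatorname{Re}\mathcal E_l/D_l+O(a^2).$$
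Since $d\mathcal E=\omega z\mathcal E\,dB$, Burkholder's inequality gives $\|\mathcal E_l-\mathcal E_{l'}\|_p\le K_pa|l-l'|^{1/2}$. As $|d_l-d_{l'}|\le a|l-l'|^{1/2}$, it follows that
$$\|\varkappa_l-\varkappa_{l'}\|_p\le K_pa^2|l-l'|^{1/2}.\tag{A.13}$$
Also, $\mathbb E\operatorname{Re}\mathcal E_l=\mathbb E\cos S\ge1-\frac12\mathbb ES^2\ge\frac34$. Therefore $k^{-1}\sum_l\mathbb E\varkappa_l^2\ge a^2/K$.

(3) *A change of clock.* The spot variance of $L$ has a sawtooth of size $a$ within each unit interval, which we now remove. Put $\varkappa_{-1}=0$ and
$$e_l=\frac{1+\varkappa_{l-1}}{(1+\varkappa_l)^2}-1+\varkappa_l .$$
Then $|e_l|\le Ka$, and $\|e_l\|_p\le K_pa^2$ by (A.13). Define $\varsigma_l(0)=0$ and
$$\varsigma_l'(u)=1+\varkappa_l(2u-1)+e_l(1-4u+3u^2).$$
The function $\varsigma_l$ is an increasing bijection of $[0,1]$ and is known at time $l$. Hence $l+u\mapsto L_{l+\varsigma_l(u)}$ is a continuous martingale in the time-changed filtration, and it equals $B$ at integers. Its spot variance is
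$$1+\varepsilon_{l+u}=\varsigma'_l(u)\big(1+(1-\varsigma_l(u))\varkappa_{l+\varsigma_l(u)}\big)^2 .$$
This equals $1+\varkappa_{l-1}$ at $u=0$ and $1+\varkappa_l$ at $u=1$. So $\varepsilon$ is continuous and vanishes at $0$ and $k$.

If $\varkappa_{l+\varsigma_l(u)}$ is frozen at $\varkappa_l$, the derivative of the right side in $u$ is $2\varkappa_l-2\varkappa_l+O(a^2+|e_l|)$. By (A.12), the increments of $u\mapsto\varkappa_{l+\varsigma_l(u)}$ have $L^p$ norm at most $K_pa^2|u-u'|^{1/2}$. This last bound can be computed under the original measure, where the increments of $B$ after time $l$ are independent of $\varsigma_l$. The increment bound for $\varepsilon$ follows within unit intervals, and (A.13) extends it to $[0,k]$.

In particular, $\|\varepsilon_{l+u}-\varkappa_l\|_p\le K_pa^2$, which gives the lower bound on the mean square. Finally, the increments have unit variance, so $\int_l^{l+1}\mathbb E\varepsilon_t\,dt=0$ and $|\mathbb E\varepsilon_t|\le Ka^2$. $\square$

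*Proof of Theorem 3.* The last assertion follows from properties 2 and 3 by the usual reduction to testing two hypotheses. It remains to give one construction for each term in $\rho_1$ and $\rho_2$. Below, $\iota>0$ is small, and $a$, $h$, and $\eta$ are chosen afresh in each part.

Let $\mathsf v(u)=1+(1+e^{-u})^{-1}$. Let $F_0$ and $p_0$ be the distribution function and density of $\mathsf v$ applied to a standard normal variable. The density $p_0$ is $C^\infty$ on $\mathbb R$ and is positive exactly on $(1,2)$.

In the *baseline model*, $\Xi$ is standard bivariate normal and is redrawn at the times of a unit-rate Poisson process. The variances are $V^0=(\mathsf v(\Xi^1),\mathsf v(\Xi^2))$. Prices have no drift or jumps, and their Brownian motions are independent of each other and of $\Xi$. This model satisfies Assumptions 1–6 with $\Lambda(\xi)=1+|\xi|$.

Three facts are common to all the constructions.

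- The unit-rate redraws are retained, so mixing is exponential.
- The joint and marginal densities of volatility are continuous, and each marginal density is positive exactly on an open interval. The derivatives of the copula are conditional distribution functions, so Assumption 5 follows from Scheffé's lemma.
- Model 0 has the independence copula. The distance between the copulas is therefore $\sup_x|H_1(x)-F_1(x_1)G_1(x_2)|$, where the subscript refers to model 1.

We put $\Upsilon(y)=\int_{-\infty}^yy'p_0(y')\,dy'$ and $\Upsilon_0=\Upsilon-\Upsilon(\infty)F_0$. The function $\Upsilon_0$ is not identically zero.

**Part (1): the exponent $1-r/2$.** Let $\epsilon^2=\Delta^{1+\iota}$ and $\eta=\epsilon^{2-r}$. Using the weights (3.1) of a large order $L$, define the signed measure
$$\Pi=\frac\eta{\epsilon^2}\sum_{j=1}^L\frac{w_j}{2j}\big(\delta_{\epsilon\sqrt j}+\delta_{-\epsilon\sqrt j}\big)=\Pi^+-\Pi^- .$$
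In model 0, add jumps with compensator $V^Y_{t-}\Pi^+(dz)\,dt$ to the baseline $X$. In model 1, use $\Pi^-$ instead, and increase $V^X$ by $\eta V^Y$. Since $\int|z|^r\,d|\Pi|\le K$, both models satisfy Assumptions 1–6 uniformly in $n$. In model 1 the joint density is $p_0(x_1-\eta x_2)p_0(x_2)$, so
$$H_1(x)-F_1(x_1)G_1(x_2)=-\eta\,p_0(x_1)\Upsilon_0(x_2)+O(\eta^2).$$
The copulas differ by at least $\Delta^{(1+\iota)(1-r/2)}/K$.

Condition on $\Xi$ and $Y$, whose joint law is the same in both models. The returns of $X$, divided by $\sqrt\Delta$, are then independent. Their log-characteristic functions at $u$ are real and at most $-u^2/2$. By Taylor's formula and (3.1), these functions differ between the models by at most
$$2\Big|\Delta\int\big(\cos(uz/\sqrt\Delta)-1\big)\Pi(dz)+\eta u^2/2\Big|\le K\Delta^{\iota L}|u|^{2L+2}.$$
Fourier inversion bounds the difference of the densities by $K\Delta^{\iota L}$. Integrate over $|z|\le\Delta^{-\iota L/2}$ and use Chebyshev's inequality outside. The total variation distance per return is then $O(\Delta^{\iota L/2})$. There are at most $\Delta^{-1-\kappa}$ returns, so it suffices to take $L>2(1+\kappa)/\iota$.

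**Part (2): the exponent $s/4$.** Let $a=\Delta^{1/4}$, $h=a\Delta^\iota$, and $\varrho=\sqrt{1-a^2}$. Put $\epsilon=0$ in model 0 and $\epsilon=h^{s-1}/2$ in model 1. Write $\varphi_a$ for the $N(0,a^2)$ density, and let $\pi$ be the law with density
$$\varphi_1(\xi_1)\varphi_1(\xi_2)\big(1+\epsilon\sin(\xi_1/h)\sin\xi_2\big).$$
Both margins of $\pi$ are standard normal. Let $\xi\sim\pi$ and, given $\xi$, let $S\sim N(\varrho\xi_1,a^2)$. Then $(S,\xi_2)$ has density $\varphi_1(S)\varphi_1(\xi_2)\,\mathsf n$, where
$$\mathsf n=1+\epsilon e^{-a^2/(2h^2)}\sin(\varrho S/h)\sin\xi_2 .$$
The conditional density of $\xi_1$ given $(S,\xi_2)$ is
$$\varphi_a(\xi_1-\varrho S)\big(1+\epsilon\sin(\xi_1/h)\sin\xi_2\big)/\mathsf n.\tag{A.14}$$

We modify the baseline dynamics as follows. At rate one, $\Xi$ is redrawn from $\pi$, by first drawing $(S,\xi_2)$ and then drawing $\xi_1$ from (A.14). At rate $a^{-2}$, it makes a Gibbs step: $S$ is drawn from $N(\varrho\,\Xi^1,a^2)$, and $\Xi^1$ is redrawn from (A.14). Started from $\pi$, the process is stationary.

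*Smoothness and separation.* Let $\mathcal I(u)=\int_{-\infty}^u\varphi_1(u')\sin(u'/h)\,du'$. Integration by parts, together with $\mathcal I(\infty)=0$, gives
$$\mathcal I(0)=-h\varphi_1(0)+O(h^2),\qquad|\mathcal I^{(m)}(u)|\le K_mh^{1-m}e^{-u^2/4}.$$
The function $H_1(x)-F_0(x_1)F_0(x_2)$ is $\epsilon\,\mathcal I(\mathsf v^{-1}(x_1))$ times a fixed nonzero smooth function of $x_2$. The derivatives of $\mathsf v^{-1}$ at $\mathsf v(u)$ grow at most exponentially in $|u|$. Interpolation thus bounds the $s$-Hölder norm by $K\epsilon h^{1-s}\le K$. The copulas differ by at least $h^s/K=\Delta^{s/4+s\iota}/K$.

*Assumption 6.* Let $\mathcal P$ be the transition operator of a Gibbs step. We must show that $|\mathcal P\phi-\phi|_{m,p'}\le Ka^2|\phi|_{m+2,p}$. All derivatives of $\mathsf n-1$ are smaller than every power of $\Delta$, so we may replace $\mathsf n$ by one. With $\bar a^2=1-\varrho^4\asymp a^2$, the operator becomes
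$$\int\phi(u,\xi_2)\big(1+\epsilon\sin(u/h)\sin\xi_2\big)\varphi_{\bar a}(u-\varrho^2\xi_1)\,du .$$
For the term without $\epsilon$, the bound is Taylor's formula. For the other term, let $m_1$ derivatives in $\xi_1$ fall on the Gaussian density and $m_2$ derivatives in $\xi_2$ on $\phi\sin\xi_2$. Expand the latter factor in $u$ about $\varrho^2\xi_1$ to degree $m_1+1$. The remainder contributes the order $a^{m_1+2}a^{-m_1}=a^2$. The polynomial contributes at most a power of $1/h$ times $e^{-\bar a^2/(2h^2)}$. Both contributions are multiples of $|\phi|_{m_1+m_2+2,p}\Lambda^p$, which proves the generator bound.

For the moment condition, apply Dynkin's formula to $\phi=(1+|\xi|^2)^p$. The martingale has bracket $\int(\mathcal L\phi^2-2\phi\mathcal L\phi)(\Xi_t)\,dt$. Stationarity, the generator bound, and Doob's inequality give the claim.

*Total variation.* Reveal the times and types of all updates, the pairs $(S,\xi_2)$, and $X$ at the update times. This can only increase the distance. The process $Y$ then carries no further information. The update times and types have the same law in both models. With probability tending to one, there are polynomially many updates, and each interval between updates contains at most $a^{-2}\Delta^{-\iota}$ observed increments. Condition on such a configuration.

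Given the past and the current $(S,\xi_2)$, the hidden value $\xi_1=u$ has density (A.14). It generates $m\le a^{-2}\Delta^{-\iota}$ independent normalized increments with law $N(0,\mathsf v(u))$. If a Gibbs step follows, it also generates the next $S\sim N(\varrho u,a^2)$. Let $\mathsf p_u$ be the joint density of these variables. Apart from terms of order $e^{-a^2/(2h^2)}$, the two transition kernels differ in $L^1$ by at most
$$\Big\|\int e^{\mathrm iu/h}\varphi_a(u-\varrho S)\,\mathsf p_u\,du\Big\|_{L^1}.$$

Shift the contour to $u+\mathrm i\theta$ with $\theta=a\Delta^{\iota/2}$. On the strip $|\operatorname{Im}u|\le1$, the function $\mathsf v$ is analytic, has bounded derivative, and satisfies $\operatorname{Re}\mathsf v\ge1$. A centered Gaussian density with complex variance $\mathsf v$ has $L^1$ norm $(|\mathsf v|/\operatorname{Re}\mathsf v)^{1/2}\le e^{K\theta^2}$. Each of the at most two factors $\varphi_a$ contributes no more than $e^{\theta^2/(2a^2)}$. The displayed norm is therefore at most
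$$\exp\big(-\theta/h+\theta^2/a^2+Km\theta^2\big)\le K\exp(-\Delta^{-\iota/2}).$$
Summing over the updates shows that the total variation distance tends to zero.

**Part (3): the exponent $\frac{2\beta}{2\beta+1}\frac s{s+1}$.** Let $k=\lceil\Delta^{-2\beta/(2\beta+1)}\rceil$, $a=k^{-1/2}$, $\ell=k\Delta$, and $h=a^{2/(s+1)}\Delta^{-\iota}$. Then $h\to0$ and $a/h\to0$. Model 0 is the baseline.

Fill each day with $\lfloor n/k\rfloor$ blocks of length $\ell$. On each block take an independent copy $\tilde W$ of the martingale in Lemma 6, with time scaled by $\Delta$ and space by $\sqrt\Delta$. Denote its spot variance by $1+\varepsilon_t$.

Let $\Gamma$ be a smooth distribution function of a law on $[-1,1]$. At the start of each block, given $V^0=x$, draw a switch $\Theta\in\{0,1\}$ that equals one with probability
$$c_0\,x_2\,\Gamma'\big((x_1-3/2)/h\big)/p_0(x_1).$$
The constant $c_0>0$ is chosen so that this is at most $1/2$. Set $\Theta=\varepsilon=0$ on the remainder of the day. Model 1 leaves $Y$ unchanged and has
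$$dX_t=\sqrt{V_t^{0,X}-\Theta}\;dW_t+\Theta\,d\tilde W_t,\qquad V_t^X=V^{0,X}_t+\Theta\varepsilon_t,$$
where $W$ is an independent Brownian motion.

Given $V^0$ and the switches, the sampled returns of $X$ are independent centered Gaussian variables with variances $\int V_t^{0,X}dt$. The observations thus have exactly the same law in the two models.

By Lemma 6, the increments of $\Theta\varepsilon$ over a time $u$ have $L^p$ norm at most $K_pa\min\{1,(u/\ell)^{1/2}\}$, which is $O(u^\beta)$. Assumptions 1–3 follow. Since $\varepsilon$ is continuous and starts at zero, the density of $V^X$ is positive on an interval, as required above.

Let $q_t\in[e^{-\ell},1]$ be the probability of no redraw between the start of the current block and time $t$. Conditioning on that event gives
$$H_1(x)=F_0(x_1)F_0(x_2)+R_1(x_1)\Upsilon(x_2)+R_2(x_1)F_0(x_2),$$
where, with $z=(x_1-3/2)/h$,
$$R_1(x_1)=c_0h\int_0^1q_t\,\mathbb E\big[\Gamma(z-\varepsilon_t/h)-\Gamma(z)\big]\,dt,$$
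$$R_2(x_1)=\mathbb P(\Theta=1)\int_0^1(1-q_t)\,\mathbb E\big[F_0(x_1-\varepsilon_t)-F_0(x_1)\big]\,dt .$$
All derivatives of $R_2$ are uniformly bounded. Taylor's formula and Lemma 6 give $\|R_1^{(m)}\|\le K_ma^2h^{-1-m}$. The $s$-Hölder norm of $R_1$ is therefore $O(a^2h^{-1-s})=O(1)$, and Assumption 4 holds.

Finally, $H_1(x)-F_1(x_1)G_1(x_2)=R_1(x_1)\Upsilon_0(x_2)$, and
$$R_1(x_1)=\frac{c_0\Gamma''(z)}{2h}\int_0^1q_t\,\mathbb E\varepsilon_t^2\,dt+O\big(a^2+a^3/h^2\big).$$
The error is $o(a^2/h)$. By the lower bound in Lemma 6, the copulas differ by at least
$$\frac{a^2}{Kh}\asymp\Delta^{\frac{2\beta}{2\beta+1}\frac s{s+1}+\iota}.$$
Taking $\iota$ small enough in the relevant part proves the theorem. $\square$
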